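# The efficiency bound for marginal causal effects under visiting at random, and the price of quadruple robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In electronic health records, a patient's outcome is seen at a few irregular visits and never along its whole course. We derive the efficiency bound for a time-averaged causal effect in this setting. Visits occur at random given the covariates and the records of earlier visits. Their intensity is bounded away from zero and infinity, and each visit has bounded influence on the visit likelihood. The outcome process is unrestricted apart from a moment condition.

At laws with nondegenerate noise, we show that the tangent space consists exactly of the centred statistics that do not change on average when a visit is added. The efficient influence function is the projection of the weighted estimating function on this space. At any other law, the variance of this projection is the limit of the bounds under vanishing noise. A least squares estimator attains this variance at every law, with no model for serial dependence. It requires a root-$n$ estimate of the visit intensity and the usual rates for the two confounding models.

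For Poisson visits, the quadruply robust estimator of Coulombe and Yang attains the bound only if the residuals are serially uncorrelated. Under measurement error, we also find the quadruply robust estimating function of least conditional variance among those continuous in the outcomes. It is efficient for Gaussian outcomes, but can otherwise miss the bound by an arbitrarily large factor.

## 1 Introduction

Routinely collected health data are a major source of evidence on treatment effects. Two features complicate their analysis. Treatments are not randomized, and outcomes are recorded only when patients visit, at times that depend on their characteristics. Inverse weighting corrects for both features (Lin et al., 2004; Coulombe et al., 2021), but the resulting estimators can be very variable. This manuscript asks how much of that variability is unavoidable.

Several augmented estimators have been proposed (Pullenayegum & Feldman, 2013; Smith et al., 2024; Gao et al., 2026). Our starting point is the doubly augmented and doubly inverse weighted (AAIIW) estimator of Coulombe & Yang (2023). It is quadruply robust: it is consistent when one of two models related to confounding and one of two models related to visits are correct. Its authors also argue that it is the most efficient estimator in its class. That class corrects for missingness one time at a time, and so does not use what a patient's other visits reveal about the outcome. To our knowledge, neither the efficiency bound over all estimators nor an estimator attaining it has been given for an unrestricted outcome process.

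The general theory of coarsened data does not settle the question. For non-monotone missingness, Robins et al. (1994) obtain the efficient influence function by inverting an information operator, under the condition that complete records have probability bounded away from zero. With irregular visits, that probability is zero. One can still project on the range of the score operator (van der Laan & Robins, 2003), but §4 shows that this calculation can give zero when the correct bound is positive. The continuous-time theory of Rytgaard et al. (2022) concerns interventions on an observed event history, and not the mean of a process that is hidden between visits.

We make three contributions, under the assumptions of §2.3. Theorem 1 identifies the tangent space and the bound at laws with nondegenerate noise, and extends the bound to all laws by a limit. Theorem 2 gives an estimator that attains it without modelling the joint law of the outcomes. Theorem 3 shows, for Poisson visits, that a quadruply robust estimating function cannot in general be efficient, and computes the least conditional variance that it can have.

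## 2 Methods

### 2.1 Notation

We observe $n$ independent patients over a follow-up period rescaled to $[0,1]$, and omit the patient index. Let $V(t)$ collect the variables available at all times, including a binary treatment $A(t)$ and confounders $K(t)$. The whole path $V$ takes values in a standard Borel space, and $(t,V)\mapsto V(t)$ is measurable.

Let $X(t)$ be the record that a visit at time $t$ would produce. It is a vector whose first coordinate is the outcome $Y(t)$; the other coordinates, if any, are covariates measured only at visits. A *record law* is a consistent family of finite-dimensional distributions of $X$ given $V$, measurable in the times and in $V$. No regularity of paths is required, so independent measurement errors are allowed. We write $P$ for the law of $V$ together with the record law.

The data are $(V,O)$, where $O=\{(t_j,X(t_j))\}$ is the finite set of visits and $|O|$ is their number. All functions of $O$ may depend on $V$, and we suppress that argument. We write $\|\cdot\|$ for the norm in the space $L^2(P)$ of functions of the data, and $E_n$ for the empirical mean.

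### 2.2 Causal Estimand

Let $Y^a(t)$ be the potential outcome under treatment $a$ at time $t$. Our estimand is

$$\theta=\int_0^1E\{Y^1(t)-Y^0(t)\}\,dt .$$

It equals $\beta_1$ under the marginal structural model $E\{Y^a(t)\}=\beta_0+\beta_1a$. We do not impose that model as a restriction. Define

$$e_a(t)=\mathrm{pr}\{A(t)=a\mid K(t)\},\quad \mu_a(t)=E\{Y(t)\mid A(t)=a,K(t)\},\quad \eta(t)=E\{Y(t)\mid V\},$$

$$w(t)=\frac{2A(t)-1}{e_{A(t)}(t)},\qquad b=\int_0^1\{\mu_1(t)-\mu_0(t)-w(t)\mu_{A(t)}(t)\}\,dt .$$

Under the assumptions below, $\theta=E(b+\int w\eta)=E\int w\eta$. If $\tilde b$ and $\tilde w$ are built from working functions $\tilde e_a$ and $\tilde\mu_a$, conditioning on $K(t)$ gives the familiar identity

$$E\Big(\tilde b+\int\tilde w\eta\Big)-\theta=\sum_{a=0}^1(2a-1)\int_0^1E\Big\{\Big(\frac{e_a}{\tilde e_a}-1\Big)(\mu_a-\tilde\mu_a)\Big\}dt. \tag{1}$$

### 2.3 Causal Assumptions

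The assumptions in Table 1 hold throughout.

Visiting at random means the following. Given $V$ and the earlier visits $O_{<t}$, the next visit arrives with intensity $\lambda(t\mid O_{<t})$. It reveals a draw from the conditional law of $X(t)$ given $V$ and the earlier records. This is the usual situation in which visits do not alter the underlying processes and depend on $X$ only through what has been recorded. The visit likelihood is

$$g(o)=\prod_{(t,x)\in o}\lambda(t\mid o_{<t})\;\exp\Big\{-\int_0^1\lambda(t\mid o_{<t})\,dt\Big\}.$$

**Table 1.** Assumptions, for constants $0<c<1<C$

| Assumption | Definition |
|---|---|
| Outcome consistency | $Y(t)=Y^{A(t)}(t)$ |
| No unmeasured confounder | $Y^a(t)\perp A(t)\mid K(t)$ |
| Positivity of treatment | $e_a(t)\ge c$ |
| Moments | $\sup_{t,v}E\{Y(t)^4\mid V=v\}<\infty$ |
| Visiting at random, with positivity | As above, with $c\le\lambda\le C$ |
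| Bounded influence of one visit | $g(o\cup\{z\})\le Cg(o)$ for all $o$ and $z=(t,x)$ |

The last condition holds, after enlarging $C$, when the intensity depends on $t$, on $V$, and on the times and records of a fixed number of most recent visits. Inserting a visit then changes a bounded number of factors in $g$. Poisson visits driven by covariates are a special case.

It is convenient to describe the data through visits made at uniform times. Let $T_1,T_2,\ldots$ be independent uniform times, independent of $(V,X)$. Put $Z_j=(T_j,X(T_j))$ and $o_m=\{Z_1,\ldots,Z_m\}$. Multiplying the successive conditional densities gives

$$E f(O)=\sum_{m\ge0}\frac1{m!}E\{g(o_m)f(o_m)\}. \tag{2}$$

Write $\lambda_j=\lambda(t_j\mid O_{<t_j})$. The inverse intensity weighted function and its conditional mean are

$$U=b+\sum_j\frac{w(t_j)Y(t_j)}{\lambda_j},\qquad E(U\mid V)=b+\int w\eta. \tag{3}$$

To obtain the second identity, fix a visit $(t,X(t))$ in (2). The weight cancels its factor in $g$, and the later and then the earlier visits integrate to one.

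### 2.4 Novel Estimator

Let $u(t,o)$ be bounded, and zero when $|o|$ is large. Define the *leave-one-visit-out term*

$$\delta u(o)=\frac1{g(o)}\Big[\sum_{z=(t,x)\in o}u(t,o\setminus\{z\})-\int_0^1u(t,o)\,dt\Big]. \tag{4}$$

It has conditional mean zero given $V$ under every record law. Unlike a martingale augmentation, it can use the visits after $t$ as well as those before $t$. Such terms are continuous-time analogues of the augmentations of Robins et al. (1994). In point process theory they appear as innovations (Baddeley et al., 2005).

Call $\phi\in L^2(P)$ *coherent* if adding a visit at any given time leaves it unchanged on average:

$$E\{\phi(o_{m+1})\mid V,o_m,T_{m+1}\}=\phi(o_m)\qquad(m=0,1,\ldots). \tag{5}$$

Let $\mathcal T$ be the space of coherent functions. Lemma 1 shows that it is the orthogonal complement of the terms (4). With $\Pi$ the projection on $\mathcal T$, put

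$$\phi^*=\Pi U-\theta,\qquad v^*(P)=\|\phi^*\|^2=\inf_u\mathrm{var}(U-\delta u). \tag{6}$$

To estimate the projection we fix a dictionary $u_1,u_2,\ldots$ that does not depend on $P$. For each $m$, take a countable class of subsets of $\{(v,t,o):|o|=m\}$ that contains the whole set, is closed under intersection and generates the $\sigma$-field. List the indicators of all these sets. Rescale each one so that $|\delta u_j|\le1$ for every intensity with values in $[c,C]$.

The estimator splits the sample into three parts of equal size, up to rounding.

1. On the first part, estimate $e_a$, $\mu_a$ and $\lambda$, with $\hat e_a\ge c$, $\hat\mu_a$ uniformly bounded, and $c\le\hat\lambda\le C$. Substitute them in (3) and (4) to get $\hat U$ and $\hat\delta u_j$.
2. On the second part, minimize the empirical mean of $(\hat U-\sum_{j\le J}\gamma_j\hat\delta u_j)^2$ subject to $\sum_j|\gamma_j|\le J$.
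3. On the third part, evaluate $\hat F=\hat U-\sum_{j\le J}\hat\gamma_j\hat\delta u_j$.

Rotating the three roles gives one value $\hat F_i$ for each patient, and $\hat\theta$ is their mean. The use of a growing set of moment restrictions follows Newey (2004), and the sample splitting follows Chernozhukov et al. (2018).

### 2.5 Efficiency and Asymptotic Properties

The main question is whether the terms (4) exhaust the possible improvements. Let $\nu$ be a distribution for one record, under which the outcome has a finite fourth moment. Call $P$ *noisy* if, for some such $\nu$ and some $\kappa<\infty$,

$$\mathrm{pr}\{X(T_{m+1})\in\cdot\mid V,o_m,T_{m+1}\}\ge\nu(\cdot)/\kappa\qquad(m=0,1,\ldots). \tag{7}$$

One example is any bounded latent process observed with independent Gaussian errors of fixed positive variance. Another is a binary or count outcome whose conditional probability of being zero stays away from zero.

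For any $P$ and $0<r<1$, let $P^r$ be the law under which each record is independently kept with probability $r$ and otherwise replaced by a draw from $\nu$. The law $P^r$ is noisy, with $\kappa=1/(1-r)$.

**Theorem 1.** *Suppose that the assumptions in Table 1 hold, that $\lambda$ is known, and that $P$ is otherwise unrestricted.*

*(a) If $P$ is noisy, the closed linear span of the scores at $P$ is $\{\phi\in\mathcal T:E\phi=0\}$, and $\phi^*$ is the efficient influence function for $\theta$. Every regular estimator has asymptotic variance at least $v^*(P)$. Every estimator has local asymptotic minimax risk at least $v^*(P)$ for $n$ times the squared error.*

*(b) For every $P$ and every $\nu$ as above, $v^*(P^r)\to v^*(P)$ as $r\uparrow1$.*

The lower bounds remain valid when $\lambda$ is unknown. Part (b) covers all remaining laws, including those with no noise or with singular finite-dimensional distributions. An estimator that is regular at the laws $P^r$ can have asymptotic variance below $v^*(P)$ at $P$ only if that variance is discontinuous at $r=1$.

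The difficulty in the proof is that a coherent function need not be the conditional mean of any full-data function. We work instead with submodels that replace records at random, with probabilities depending on their values, and show that their scores span $\mathcal T$ together with the functions of $V$.

In the next result, the errors of $\hat e$ and $\hat\mu$ are measured in $L^2(dt\times P)$ and summed over the two treatments.

**Theorem 2.** *Suppose that the assumptions in Table 1 hold; $P$ need not be noisy. Suppose that $\sup|\hat\lambda-\lambda|=O_p(a_n)$ and $\|\hat e-e\|+\|\hat\mu-\mu\|=o_p(1)$. Let $J\to\infty$ with $J=o(n^{1/6})$ and $Ja_n\to0$. Then*

$$\hat\theta-\theta=E_n\phi^*+o_p(n^{-1/2}+a_n)+O_p(\|\hat e-e\|\,\|\hat\mu-\mu\|).$$

*If $a_n=n^{-1/2}$ and the last product is $o_p(n^{-1/2})$, then $n^{1/2}(\hat\theta-\theta)$ converges in law to $N\{0,v^*(P)\}$. The sample variance of the $\hat F_i$ is consistent for $v^*(P)$.*

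A correct regular parametric intensity model with bounded covariates gives $a_n=n^{-1/2}$. No model, smoothness condition or convergence rate is needed for the serial dependence of the records. Estimating such an intensity model therefore costs nothing asymptotically.

## 3 Comparison study

### 3.1 Comparators

In this section the record is the real-valued outcome alone, and visits are Poisson given $V$, with intensity $\lambda(t)$. Let $\mu_V(t)=E\{Y(t)\mid V(t)\}$. At the true nuisance functions, the AAIIW estimator is the empirical mean of

$$F_A=b+\int w\mu_V+\sum_j\frac{w(t_j)\{Y(t_j)-\mu_V(t_j)\}}{\lambda(t_j)} .$$

The second comparator uses serial correlation linearly. Let $R=Y-\eta$ and $\Sigma(s,t)=E\{R(s)R(t)\mid V\}$. A subscript $N$ denotes evaluation at the visit times. Suppose that there is measurement error, in the sense that

$$\Sigma_N\succeq\sigma^2I\ \text{ for all finite sets of distinct times, with }\sigma^2>0. \tag{8}$$

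For $h\in L^2[0,1]$, put $S_h=h_N^{\mathrm T}\Sigma_N^{-1}R_N$ and $\mathcal I(h,h')=E(h_N^{\mathrm T}\Sigma_N^{-1}h'_N\mid V)$. By (8), $\mathcal I(h,h)\le C\sigma^{-2}\int h^2$. The event of exactly one visit bounds it below by a positive multiple of $\int h^2$. Hence there is a unique $h^*$, depending on $V$, with $\mathcal I(h^*,h)=\int wh$ for all $h$. Define

$$F_L=b+\int w\eta+S_{h^*}.$$

Integral equations of this type arise in marginal regression for clustered data (Wang et al., 2005). The four models for $F_L$ concern $e$, $\mu$, $\lambda$ and $\eta$. The last coincides with the fourth AAIIW model when $\eta=\mu_V$, which is the condition of Pepe & Anderson (1994).

### 3.2 Results

Call a function $F\in L^2(P)$ *visit-robust at $P$* if it is unbiased for the estimand under every law with the following properties:

- $V$ has the same law as under $P$, and the moment condition holds;
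- visits are Poisson, with an intensity bounded away from zero and infinity;
- the intensity or the function $\eta$ is the same as under $P$.

Any quadruply robust estimating function based on $(e,\mu,\lambda,\eta)$, evaluated at the nuisance values of $P$, has this property.

**Theorem 3.** *Suppose that the assumptions in Table 1 hold, that $X=Y$, and that visits are Poisson given $V$. In (b) and (c), assume (8).*

*(a) We have $\mathrm{var}(F_A)\ge v^*(P)$. Equality holds if and only if $\mu_V(t)=\eta(t)$ and $\Sigma(s,t)=0$ for almost all $(s,t,V)$.*

*(b) Let $F_L$ be computed from working functions and a working covariance that obey the same bounds as the true ones. It is unbiased if one of $e,\mu$ and one of $\lambda,\eta$ are correct, whether or not the covariance is. At the true values, every visit-robust $F$ that is continuous in the outcomes satisfies*

$$E\{\mathrm{var}(F\mid V)\}\ge E\{\mathrm{var}(F_L\mid V)\}.$$

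*(c) If $Y$ is Gaussian given $V$, then $F_L-\theta=\phi^*$.*

*(d) For every constant intensity $\Lambda>0$, there are noisy laws $P^r$, $0<r<1$, with bounded outcomes and $v^*(P^r)\to0$ as $r\uparrow1$. At these laws $\mathrm{var}(F_A)=1/(3\Lambda)$, and every visit-robust $F$ that is continuous in the outcomes has*

$$\mathrm{var}(F)\ge\frac{r^2}{3\Lambda(\Lambda+1)} .$$

Protection against a wrong visit model forces the estimating function to be linear in the residuals. The efficient estimator can also use nonlinear predictions from the other visits. Part (d) shows that the ratio of the two variances is unbounded.

## 4 Motivating Examples

We first take the error structure in the simulations of Coulombe & Yang (2023). Suppose that $\eta=\mu_V$, and that the residual is a Gaussian random intercept with variance $\omega^2$ plus independent Gaussian errors with variance $\sigma^2$. Put

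$$\Lambda=\int\lambda,\qquad W=\int w,\qquad Q=\int\frac{w^2}{\lambda},\qquad \alpha=E\Big(\frac{M}{\sigma^2+M\omega^2}\Big),$$

where $M$ is Poisson with mean $\Lambda$. The functions $F_A$ and $\theta+\phi^*$ have the same conditional mean given $V$, and

$$\mathrm{var}(F_A\mid V)=\omega^2W^2+(\sigma^2+\omega^2)Q,\qquad \mathrm{var}(\phi^*\mid V)=\frac{W^2}{\alpha}+\frac{\sigma^2(\Lambda Q-W^2)}{\Lambda-\omega^2\alpha}. \tag{9}$$

The quantity $Q$ is the one that variable weights inflate. Since $\omega^2\alpha<1$, its coefficient falls from $\sigma^2+\omega^2$ to at most $\sigma^2\Lambda/(\Lambda-1)$ when $\Lambda>1$. With their values $\omega^2=0.04$ and $\sigma^2=0.01$, and twelve expected visits, it falls from $0.05$ to less than $0.011$.

Next, let treatment be assigned once by a fair coin, with no covariates and a constant intensity $\Lambda$. Consider two outcome processes that are independent of treatment and have the same mean and covariance.

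The first is the sawtooth $Y(t)=\{(\xi+t)\bmod1\}-1/2$, with a uniform phase $\xi$. One visit reveals the whole path, although not linearly, and $v^*=0$. Adding noise gives the laws in Theorem 3(d).

The second is Gaussian, namely a Brownian bridge minus its time average. Here

$$v^*\ge\frac1{3\Lambda(\Lambda+1)}. \tag{10}$$

Yet $\int Y=0$ almost surely, so every absolutely continuous perturbation of the full-data law leaves $\theta=0$. The usual score operator calculation therefore gives a bound of zero. It misses shifts of the mean, which are singular for the whole path but regular for the observed data.

## 5 Discussion

Under the assumptions of Table 1, leave-one-visit-out terms account for all the variance that can be removed from an inverse intensity weighted estimator, in the sense of Theorem 1. An analyst who trusts the visit model can reach the bound by least squares. With Poisson visits, one who wants protection against that model can use $F_L$, which loses nothing for Gaussian outcomes.

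Several limits should be noted. Visiting at random concerns the whole visit process. It is not implied by the cross-sectional exchangeability and rate model under which the AAIIW estimator is consistent, and our gains rely on it. We do not treat censoring, or visits that change the treatment or the outcome. Imposing a time-constant structural model could lower the bound further.

At laws that are not noisy, we prove the limit in Theorem 1(b), and not a pointwise description of the tangent space. The lower bounds in Theorem 3(b) and (d) concern estimating functions, and not arbitrary estimators. Finally, our results are asymptotic. In moderate samples, the dictionary should probably begin with terms suggested by a working mixed model.

## Supplementary material

The proofs follow the references:

- Supplementary Material A: two lemmas on coherent functions.
- Supplementary Material B: proof of Theorem 1.
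- Supplementary Material C: proof of Theorem 2.
- Supplementary Material D: proof of Theorem 3 and calculations for §4.

## Supplementary Material A

**Two lemmas on coherent functions**

We write $D$ for a finite constant that may change between lines. Positivity gives $c^me^{-C}\le g(o_m)\le C^m$. By (2), the terms $\delta u$ are bounded, $|O|$ has all exponential moments, and $EU^4<\infty$. Also, $\phi(o_m)$ is square integrable whenever $\phi\in L^2(P)$.

**Lemma 1.** *Every term $\delta u$ has conditional mean zero given $V$ under every record law. A function in $L^2(P)$ is coherent if and only if it is orthogonal to all $\delta u$, or equivalently to all $\delta u_j$ in the dictionary.*

*Proof.* By (2), (4) and the exchangeability of the $Z_j$,

$$E(\phi\,\delta u)=\sum_{m\ge0}\frac1{m!}E\big[u(T_{m+1},o_m)\{\phi(o_{m+1})-\phi(o_m)\}\big].$$

Taking $\phi$ to be a function of $V$ proves the first statement. The right side vanishes for all $u$ exactly when (5) holds. By the monotone class theorem, the dictionary suffices. ∎

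The second lemma is the main step. It combines a Hoeffding-type expansion with the thinning and replacement used in Mehler's formula on Poisson space (Last & Penrose, 2017).

For a measurable $q(t,x)\in[0,1]$, let $P^q$ be the law under which each record is independently kept with probability $q\{t,X(t)\}$ and otherwise replaced by a draw from $\nu$. This is a record law satisfying the moment condition. Write $E_q$ for expectation of the data under $P^q$, with the same intensity function $\lambda$.

Let $o'_l$ consist of $l$ artificial visits, independent of each other and of everything else, each with a uniform time and a record drawn from $\nu$. For a function $\psi$, a fixed $\phi\in\mathcal T$, and $\rho,s>0$, define

$$\|\psi\|_{\rho,s}^2=\sum_{m,l\ge0}\frac{\rho^ms^l}{m!\,l!}E\{(g\psi^2)(o_m\cup o'_l)\},$$

$$H_\psi(\zeta)=\sum_{m,l\ge0}\frac{\zeta^m(1-\zeta)^l}{m!\,l!}E\{\phi(o_m)\,(g\psi)(o_m\cup o'_l)\}.$$

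By (2), and by counting which records are kept,

$$H_\psi(1)=E(\phi\psi),\qquad \|\psi\|^2_{r,1-r}=E_r\psi^2. \tag{A1}$$

**Lemma 2.** *Suppose that $\|\psi\|_{\rho,s}<\infty$. On the interval $0\le\zeta\le\min(1,\rho^{1/2})$, the function $H_\psi$ is continuous and*

$$|H_\psi(\zeta)|\le\exp\Big\{\frac{C(1-\zeta)^2}{2s}\Big\}\|\psi\|_{\rho,s}\|\phi\|. \tag{A2}$$

*If $E_q\{h(V)\psi\}=0$ for all $q$ and all bounded $h\ge0$, then $H_\psi=0$ on this interval.*

*Proof.* Put $f=g\psi$.

*Step 1: convergence.* Bounded influence gives $g(o_m\cup o'_l)\le C^lg(o_m)$. For $B\ge0$ and $\zeta^2\le\rho$, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\sum_{m,l}\frac{\zeta^mB^l}{m!\,l!}E|\phi(o_m)f(o_m\cup o'_l)|
&\le\|\psi\|_{\rho,s}\Big[\sum_{m,l}\frac{(\zeta^2/\rho)^m(B^2/s)^l}{m!\,l!}E\{\phi^2(o_m)g(o_m\cup o'_l)\}\Big]^{1/2}\\
&\le\|\psi\|_{\rho,s}\|\phi\|\exp\{CB^2/(2s)\}.
\end{aligned}
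$$

The choice $B=1-\zeta$ proves (A2). The choice $B=2$ proves continuity. It also allows us to expand $(1-\zeta)^l$ and collect powers of $\zeta$:

$$H_\psi(\zeta)=\sum_{k\ge0}\zeta^k\sum_{m=0}^k\frac{(-1)^{k-m}}{m!\,(k-m)!}\sum_{l\ge0}\frac1{l!}E\{\phi(o_m)f(o_m\cup o'_{k-m+l})\}. \tag{A3}$$

*Step 2: the coefficients.* For $S\subseteq\{1,\ldots,k\}$, form $o_{k,S}$ from $o_k$ by keeping all the times and replacing the records outside $S$ by independent draws from $\nu$. Define the symmetric function

$$c_k=\sum_{S\subseteq\{1,\ldots,k\}}(-1)^{k-|S|}\sum_{l\ge0}\frac1{l!}E\{f(o_{k,S}\cup o'_l)\mid V,Z_1,\ldots,Z_k\}.$$

Since $f^2\le C^{|o|}g\psi^2$, each term in the definition of $\|\psi\|_{\rho,s}$ gives

$$\{Ef^2(o_m\cup o'_l)\}^{1/2}\le D^{m+l}\{(m+l)!\}^{1/2}\|\psi\|_{\rho,s}. \tag{A4}$$

The series defining $c_k$ therefore converges in $L^2$.

Condition on $V$, all the times, the records in $S$, and all the draws from $\nu$. By repeated use of (5), the conditional mean of $\phi(o_k)$ is $\phi(\{Z_j:j\in S\})$. Hence, for $|S|=m$,

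$$E\{\phi(o_k)f(o_{k,S}\cup o'_l)\}=E\{\phi(o_m)f(o_m\cup o'_{k-m+l})\}.$$

There are $k!/\{m!(k-m)!\}$ such sets $S$, so (A3) becomes

$$H_\psi(\zeta)=\sum_{k\ge0}\frac{\zeta^k}{k!}E\{\phi(o_k)c_k\}. \tag{A5}$$

*Step 3: the coefficients vanish.* Write $q_j=q(Z_j)$. Applying (2) under $P^q$ gives

$$E_q(h\psi)=\sum_{p\ge0}\frac1{p!}\sum_{S\subseteq\{1,\ldots,p\}}E\Big\{h\prod_{j\in S}q_j\prod_{j\notin S}(1-q_j)\,f(o_{p,S})\Big\}.$$

Expand the product of the $1-q_j$. This leaves $3^p$ terms of order $p$, so the resulting series converges absolutely by (A4). Group the terms by the set of indices $j$ for which $q_j$ appears. If that set has $k$ elements, the remaining $p-k$ visits are artificial. Exchangeability then gives

$$E_q(h\psi)=\sum_{k\ge0}\frac1{k!}E\{h\,q(Z_1)\cdots q(Z_k)\,c_k\}.$$

By hypothesis this is zero. Replacing $q$ by $\epsilon q$, for $0\le\epsilon\le1$, shows that each term is zero.

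Now take $q=\sum_{i\le k}\alpha_i1_{G_i}$, for measurable sets $G_i$ and small $\alpha_i>0$, and extract the coefficient of $\alpha_1\cdots\alpha_k$. By symmetry,

$$E\Big\{h(V)\prod_{j\le k}1_{G_j}(Z_j)\,c_k\Big\}=0 .$$

The monotone class theorem gives $c_k=0$ almost surely, for every $k\ge0$. The conclusion follows from (A5). ∎

Taking $\rho=s=\zeta=1$ gives a useful special case.

**Corollary 1.** *If $\|\psi\|_{1,1}<\infty$ and $E_q(\psi\mid V)=0$ for every $q$, then $\psi$ is orthogonal to $\mathcal T$.*

The norm $\|\psi\|_{1,1}$ is finite whenever $E\psi^2(o_m\cup o'_l)\le D^{m+l+1}$. This includes $U$ and all functions bounded by $D^{|o|+1}$.

## Supplementary Material B

**Proof of Theorem 1**

*Part (a).* Each $\delta u$ is bounded and has mean zero throughout the model. It is therefore orthogonal to the score of any path that is differentiable in quadratic mean. By Lemma 1, all scores are coherent.

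We next construct enough scores. By induction, (7) gives

$$Ef(o_m\cup o'_l)\le\kappa^lEf(o_{m+l})\qquad(f\ge0). \tag{B1}$$

Bounding the probabilities $q$ and $1-q$ by one, we see that the likelihood ratio $L_q$ of the data under $P^q$ relative to $P$ exists and is at most $(1+\kappa)^{|O|}$. Thus $L_q\in L^2(P)$.

Take finitely many $q_i$, bounded functions $h_i(V)\ge0$, and a bounded $h_0(V)$ with mean zero. For small $\epsilon\ge0$, multiply the law of $V$ by $1+\epsilon h_0$, and use the record law

$$\Big(1-\epsilon\sum_{i\ge1}h_i\Big)P+\epsilon\sum_{i\ge1}h_iP^{q_i}.$$

The likelihood ratio of the data is $(1+\epsilon h_0)\{1+\epsilon\sum_{i\ge1}h_i(L_{q_i}-1)\}$. By dominated convergence, this path is differentiable in quadratic mean, with score

$$S=h_0+\sum_{i\ge1}h_i(L_{q_i}-1).$$

These scores form a convex cone. Along each path, $e_a$ and $\mu_a$ change uniformly by $O(\epsilon)$. Apply (1) and (3) on the path, with the nuisance functions of $P$ as working functions. This gives

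$$\theta_\epsilon=E_\epsilon U+O(\epsilon^2)=\theta+\epsilon E(US)+O(\epsilon^2).$$

Hence $U-\theta$ is a gradient.

Let $\psi\in L^2(P)$ have mean zero and be orthogonal to the cone. Then $E(\psi\mid V)=0$, and so $E_q(h\psi)=E(hL_q\psi)=0$ for all $q$ and all bounded $h\ge0$.

Fix $\phi\in\mathcal T$. For $0<\zeta<1$, take $\rho=\zeta^2$ and $s=(1-\zeta^2)/\kappa$. By (B1) and the binomial theorem, every $\chi\in L^2(P)$ satisfies

$$\|\chi\|_{\rho,s}^2\le\sum_{p\ge0}\frac{(\rho+\kappa s)^p}{p!}E\{(g\chi^2)(o_p)\}=\|\chi\|^2 .$$

Lemma 2 now gives $H_\psi(\zeta)=0$. It also gives $|H_\chi(\zeta)|\le e^{C\kappa/2}\|\chi\|\|\phi\|$, uniformly in $\zeta$.

For bounded $\chi$, Lemma 2 with $\rho=s=1$ shows that $H_\chi(\zeta)\to E(\phi\chi)$ as $\zeta\uparrow1$. Bounded functions are dense, so the uniform bound extends this convergence to all $\chi\in L^2(P)$. Taking $\chi=\psi$ gives $E(\phi\psi)=0$.

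The closed span of the cone is therefore the whole mean-zero part of $\mathcal T$, and the projection of $U-\theta$ on it is $\phi^*$.

We conclude with Theorems 25.20 and 25.21 of van der Vaart (1998). Suppose that a parameter is differentiable along one-sided paths whose scores form a convex cone, and let $\tilde\phi$ be the projection of a gradient on the closed linear span of that cone. Those theorems state that the limit law of any regular estimator has $N(0,\|\tilde\phi\|^2)$ as a convolution factor. They also state that the local asymptotic minimax risk of any estimator is at least the risk of this normal law. This proves (a).

*Part (b).* Let $U_r$, $\theta_r$ and $\phi_r^*$ be the quantities computed under $P^r$. Under that law, $\mu_a$ becomes $r\mu_a+(1-r)\int y\,d\nu$. Thus $U_r-U$ is a function of $V$, and both it and $\theta_r-\theta$ are uniformly $O(1-r)$.

The law of the data under $P^r$ is at least $r^{|O|}$ times their law under $P$, so it converges to the latter in total variation. The fourth moments of $U_r$ are uniformly bounded. For each $u$, it follows that

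$$v^*(P^r)\le\mathrm{var}_r(U_r-\delta u)\to\mathrm{var}(U-\delta u).$$

By (6), $\limsup v^*(P^r)\le v^*(P)$.

For the reverse inequality, put $\psi=U_r-\theta_r-\phi_r^*$. By Lemma 1, $\psi$ is a limit in $L^2(P^r)$ of terms $\delta u$. The likelihood ratio of $P^q$ relative to $P^r$ is at most $\min(r,1-r)^{-|O|}$, and so lies in $L^2(P^r)$. Consequently $E_q(h\psi)=0$ for all $q$ and all bounded $h$.

Apply Lemma 2 at $P$, with $\phi=\phi^*$, $\rho=\zeta=r$ and $s=1-r$. It gives $H_\psi(r)=0$. By (A1) and (A2),

$$H_{U_r-\theta_r}(r)=H_{\phi_r^*}(r)\le e^{C(1-r)/2}\{v^*(P^r)\,v^*(P)\}^{1/2}.$$

Lemma 2 with $\rho=s=1$ shows that the left side converges to

$$H_{U-\theta}(1)=E\{(U-\theta)\phi^*\}=v^*(P).$$

Hence $\liminf v^*(P^r)\ge v^*(P)$. ∎

## Supplementary Material C

**Proof of Theorem 2**

It suffices to treat one rotation. Norms and expectations refer to a new patient, with the fitted functions held fixed. Put $F=\Pi U=\theta+\phi^*$ and $F_\gamma=U-\sum_{j\le J}\gamma_j\delta u_j$, and define $\hat F_\gamma$ in the same way from $\hat U$ and $\hat\delta u_j$.

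The ratio $\hat g/g$ is a product of $|O|+1$ bounded factors, each within $D\sup|\hat\lambda-\lambda|$ of one. Hence $\|\hat g/g-1\|=O_p(a_n)$. By (2) and the moment condition,

$$\|\hat U-U\|\le D\big(\|\hat e-e\|+\|\hat\mu-\mu\|+\sup|\hat\lambda-\lambda|\big)=o_p(1).$$

Also, $\hat\delta u_j-\delta u_j=(1-\hat g/g)\hat\delta u_j$ and $|\hat\delta u_j|\le1$. Uniformly over feasible $\gamma$, therefore,

$$\|\hat F_\gamma-F_\gamma\|=o_p(1)+O_p(Ja_n)=o_p(1).$$

The $(J+1)^2$ pairwise products of $\hat U,\hat\delta u_1,\ldots,\hat\delta u_J$ have uniformly bounded variances. On the second part of the sample, the largest error of their empirical means is thus $O_p(Jn^{-1/2})$. The least squares criterion differs from $\|\hat F_\gamma\|^2$ by $O_p(J^3n^{-1/2})=o_p(1)$, uniformly in $\gamma$. Its square root is therefore uniformly within $o_p(1)$ of $\|F_\gamma\|$.

By Lemma 1, the minimum of $\|F_\gamma\|$ over feasible $\gamma$ tends to $\|F\|$. Moreover, $\|F_\gamma\|^2=\|F\|^2+\|F_\gamma-F\|^2$. It follows that

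$$\|\hat F-F\|=o_p(1). \tag{C1}$$

We now bound the bias. The quantity $E(\hat F\hat g/g)$ is the mean of $\hat F$ when visits follow $\hat\lambda$. By Lemma 1, (3) and (1), it equals $\theta+\Delta$, where $|\Delta|\le D\|\hat e-e\|\|\hat\mu-\mu\|$.

The function $\hat g/g-1$ is bounded by $D^{|o|+1}$ and has conditional mean zero under every record law. By Corollary 1 it is orthogonal to $F$. Therefore

$$E\hat F-\theta=E\{(1-\hat g/g)(\hat F-F)\}+\Delta=o_p(a_n)+\Delta .$$

On the third part of the sample,

$$E_n\hat F-\theta=E_n\phi^*+(E_n-E)(\hat F-F)+(E\hat F-\theta).$$

The middle term is $o_p(n^{-1/2})$ by (C1) and Chebyshev's inequality. Averaging the rotations proves the expansion, and the central limit theorem gives the limit law. Finally, (C1) and Markov's inequality give $E_n(\hat F-F)^2=o_p(1)$, so the sample variance is consistent. ∎

## Supplementary Material D

**Proof of Theorem 3 and calculations for §4**

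*Part (a).* Corollary 1 applies to $F_A-U$, so $\Pi F_A=\Pi U$. This proves the inequality, with equality exactly when $F_A$ is coherent.

Adding a visit at $t$ changes $F_A$ by $w(t)\{Y(t)-\mu_V(t)\}/\lambda(t)$, and $w$ never vanishes. Thus $F_A$ is coherent if and only if

$$E\{Y(T_{m+1})-\mu_V(T_{m+1})\mid V,o_m,T_{m+1}\}=0\qquad(m\ge0).$$

The case $m=0$ gives $\mu_V=\eta$. The case $m=1$ then gives $\Sigma(s,t)=0$ almost everywhere.

Conversely, suppose that both conditions hold. Let $f(t)$ be the conditional mean of $R(T_{m+1})$ given $V$, $o_m$ and $T_{m+1}=t$. For bounded $h$, the average

$$l^{-1}\sum_{j=m+1}^{m+l}h(T_j)R(T_j)$$

has second moment $O(1/l)$. Its conditional mean given $(V,o_m)$ is $\int hf$, which must therefore vanish almost surely. Letting $h$ range over indicators of rational intervals gives $f=0$ almost everywhere, as required.

*Part (b).* Mark working quantities with a tilde. If $\tilde\lambda=\lambda$, the conditional mean of the last term of $F_L$ is

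$$\tilde{\mathcal I}(\tilde h^*,\eta-\tilde\eta)=\int\tilde w(\eta-\tilde\eta).$$

If $\tilde\eta=\eta$, it is zero, because visits and outcomes are independent given $V$. In both cases $E(F_L\mid V)=\tilde b+\int\tilde w\eta$, and (1) proves unbiasedness.

Now let $F$ be visit-robust and continuous in the outcomes, and put $F_0=F-E(F\mid V)$. Consider a law allowed in the definition of visit-robustness, with mean function $\eta'$ and expectation $E'$. Using it on a measurable set of values of $V$, and using the original law elsewhere, gives another allowed law. Since the estimand is $E\int w\eta'$, we obtain

$$E'(F_0\mid V)=\int w(\eta'-\eta). \tag{D1}$$

Let $f_1,f_2$ be step functions with rational values and breakpoints, and put $f_3=-f_1-f_2$. Choose the record law that is uniform on the three paths $\eta+f_i$. It has mean $\eta$. By (D1), the function

$$G(N)=\sum_{i=1}^3F_0\{N,(\eta+f_i)_N\}$$

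has conditional mean zero under every deterministic intensity $\lambda'$ that is bounded away from zero and infinity. Thus, for bounded $h(V)$,

$$\sum_{m\ge0}\frac1{m!}E\Big\{h\,G(T_1,\ldots,T_m)\prod_{j\le m}\lambda'(T_j)\Big\}=0 .$$

Scaling $\lambda'$ shows that each term vanishes. By dominated convergence, each term also vanishes for any bounded $\lambda'\ge0$. The polarization in Step 3 of Lemma 2 then gives $G=0$ almost everywhere.

There are countably many pairs $(f_1,f_2)$. For almost every $(V,N)$, the continuous function $\Phi(x)=F_0(N,\eta_N+x)$ therefore satisfies

$$\Phi(x)+\Phi(y)+\Phi(-x-y)=0$$

for all rational vectors $x,y$, and hence for all real ones. It follows that $\Phi$ is odd and additive, and so linear. Write $F_0=d_N^{\mathrm T}R_N$.

Apply (D1) with the true intensity and the single path $\eta+h$, where $h(t,V)$ is bounded. This gives $E(d_N^{\mathrm T}h_N\mid V)=\int wh$. Hence

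$$E(F_0S_h)=E\int wh=E(S_{h^*}S_h).$$

Taking $h$ to be a truncation of $h^*$ and passing to the limit gives $E(F_0S_{h^*})=ES_{h^*}^2$. The Cauchy–Schwarz inequality yields $EF_0^2\ge ES_{h^*}^2$, which is the claim.

*Part (c).* Suppose that the set of times $N'$ contains $N$. Given $V$ and the times, the covariance of $h_{N'}^{\mathrm T}\Sigma_{N'}^{-1}R_{N'}$ with $R_N$ is $h_N$. For Gaussian outcomes, its conditional mean given $R_N$ is therefore $h_N^{\mathrm T}\Sigma_N^{-1}R_N$. Thus $F_L$ is coherent.

By the first paragraph of the proof of (b), $F_L-U$ has conditional mean zero under every $P^q$. Also, $|S_{h^*}|\le\sigma^{-2}|h_N^*||R_N|$, and $\int h^{*2}$ is bounded, so $\|F_L-U\|_{1,1}<\infty$. Corollary 1 gives $\Pi U=\Pi F_L=F_L$.

*Part (d).* Let $P$ be the sawtooth law of §4, so that $w=\pm2$ and $b=\eta=\theta=0$. When there are at least two visits, let $(t,y)$ be the earliest visit other than the $j$th. Let $\hat Y_{-j}$ be the sawtooth with phase $(y+1/2-t)\bmod1$. Define

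$$F=\frac{w\,1\{|O|\ge2\}}{\Lambda(1-e^{-\Lambda})}\sum_j\{Y(t_j)-\hat Y_{-j}(t_j)\}.$$

Given their number, the visit times are independent and uniform. Every sawtooth integrates to zero, so the terms $\hat Y_{-j}(t_j)$ have mean zero under every record law. Moreover, $E(|O|1\{|O|\ge2\})=\Lambda(1-e^{-\Lambda})$. Thus $F-U$ satisfies the conditions of Corollary 1.

Under $P$ we have $F=0$, so $v^*(P)=0$. Take $\nu$ uniform on $(-1/2,1/2)$. Theorem 1(b) gives $v^*(P^r)\to0$.

Under $P^r$, the covariance matrix at the visits is $r^2\Sigma_N+(1-r^2)I/12$, where $\Sigma$ is the sawtooth covariance. Hence (8) holds. Since $\iint\Sigma=0$, we get $\mathrm{var}(F_A)=4/(12\Lambda)$.

For $m$ distinct times and coefficients with $\sum_jd_j=1$, consider $\sum_jd_jY(t_j)$ as a function of the phase. It has slope one on each of $m$ arcs, whose lengths $\ell_i$ sum to one. Its mean square is at least $\sum_i\ell_i^3/12\ge1/(12m^2)$. For any coefficients, this function has jumps $-d_j$, so $\Sigma_N$ is invertible. Minimizing over $d$ gives

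$$1^{\mathrm T}\Sigma_N^{-1}1\le12m^2. \tag{D2}$$

Under $P^r$, therefore, $\mathcal I(1,1)\le12\Lambda(\Lambda+1)/r^2$. By part (b) and the Cauchy–Schwarz inequality, any $F$ in the statement has variance at least

$$E\,\mathcal I(h^*,h^*)\ge\frac{4}{\mathcal I(1,1)}\ge\frac{r^2}{3\Lambda(\Lambda+1)} .\qquad∎$$

*Verification of (10).* For the Gaussian process with the sawtooth covariance, put $\phi=(w/4)1^{\mathrm T}\Sigma_N^{-1}Y_N$. By (D2), $\|\phi\|^2\le3\Lambda(\Lambda+1)$. The function $\phi$ is coherent by the argument in part (c), and $E(U\phi)=E|O|/\Lambda=1$. Hence $1=E(\phi^*\phi)\le\|\phi^*\|\|\phi\|$, which gives (10).

*Verification of (9).* The first formula is the variance of a Poisson sum. For the second, given $M$ visits,

$$\Sigma_N^{-1}=\sigma^{-2}\Big(I-\frac{\omega^2}{\sigma^2+M\omega^2}11^{\mathrm T}\Big),$$

and the times are independent with density $\lambda/\Lambda$. Write $h=\bar h+h_0$, with $\bar h$ constant and $\int h_0\lambda=0$. Taking expectations gives

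$$\mathcal I(h,h)=\alpha\bar h^2+\frac{\Lambda-\omega^2\alpha}{\sigma^2\Lambda}\int h_0^2\lambda .$$

By Theorem 3(c), $\mathrm{var}(\phi^*\mid V)=\sup_h(\int wh)^2/\mathcal I(h,h)$. The constant component contributes $W^2/\alpha$. For the other component, the supremum of $(\int wh_0)^2/\int h_0^2\lambda$ is $Q-W^2/\Lambda$. Adding the two contributions gives (9).
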